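# Optimal Acceleration of the Proximal Point Algorithm for Weakly Convex, Strongly Quasiconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, how many proximal steps a randomized method needs in order to reduce by a fixed factor the distance to the minimizer of a $\gamma$-strongly quasiconvex and $\mu$-weakly convex function. The worst case is taken over all dimensions and all closed convex feasible sets. When $\kappa=\mu/\gamma$ is large and the proximal parameter satisfies $\gamma/\mu^2\le\beta\le1/\gamma$, this number is of order
$$\min\Big\{\frac1{\beta\gamma},\ \frac{\sqrt{\mu/\beta}}{\gamma\ln\kappa}\Big\}.$$
In this range the proximal point algorithm can therefore be accelerated precisely when $\beta\mu$ is small compared with $\ln^2\kappa$. For $\beta=1/(2\mu)$ the best possible gain is a factor of order $\ln\kappa$. The optimal method combines random inertia with occasional correction steps. The same complexity holds for pseudomonotone equilibrium problems whose bifunction belongs to this class in its second variable and has Lipschitz-type constant at most $\gamma/12$.

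**Keywords:** Proximal point algorithms; inertial algorithms; strong quasiconvexity; oracle complexity; equilibrium problems

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. We consider the problem
$$\min_{x\in K}h(x),\tag{MP}$$
where $h$ is strongly quasiconvex with modulus $\gamma>0$ in the sense of Polyak [14]. For a bifunction $f:K\times K\to\mathbb R$, we also consider the equilibrium problem
$$\text{find }\bar x\in K:\quad f(\bar x,y)\ge0,\quad\forall y\in K.\tag{EP}$$

The proximal point algorithm (PPA) was extended to (MP) by Lara [9] and to (EP) by Iusem and Lara [8]. Grad, Lara and Marcavillaca added inertia and relaxation [4, 5] and observed a better performance in experiments. Since the parameters that are optimal in the convex case did not always help, they asked in [5, Remark 30] for choices with a provable acceleration; see also the survey [6].

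Several convergence rates have since been obtained. Després and Pischke [2] gave explicit rates for the relaxed-inertial method. Lara, Marcavillaca and Vuong [10] proved linear convergence of the gradient and heavy ball methods. Alves, Grad and Pinta [1] proved linear convergence of inexact proximal methods; for exact steps with parameter $\beta\le 1/\gamma$, their estimate halves the distance to the solution in $O(1/(\beta\gamma))$ steps. For strongly convex functions, Güler's inertial method [7] needs only $O(1/\sqrt{\beta\gamma})$ steps. We know of no published result that improves on the first order for strongly quasiconvex functions, or that excludes the second.

We settle this question for functions that are also *weakly convex*, with modulus $\mu$. This is a natural setting for implementing proximal methods, because the proximal subproblem is strongly convex when $\beta\mu<1$. It includes all strongly quasiconvex functions with a Lipschitz-continuous gradient on $K$.

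Let $\mathcal Q(\gamma,\mu,\beta)$ be the worst-case number of proximal steps that a randomized method needs in order to reduce a known bound on the distance to the solution by a factor of ten, in mean square. The precise definition is in Section 2. Put
$$\kappa:=\frac\mu\gamma,\qquad N_*:=\min\Big\{\frac1{\beta\gamma},\ \frac{\sqrt{\mu/\beta}}{\gamma\ln\kappa}\Big\}.$$

**Theorem 1** *There are absolute constants $\kappa_0,c,C>0$ such that, whenever $\kappa\ge\kappa_0$ and $\gamma/\mu^2\le\beta\le1/\gamma$,*
$$cN_*\le\mathcal Q(\gamma,\mu,\beta)\le CN_*.$$

Three regimes appear.

- If $\beta\mu\ge\ln^2\kappa$, the plain PPA is optimal up to a constant.
- If $\beta=1/(2\mu)$, the PPA needs order $\kappa$ steps and the optimal order is $\kappa/\ln\kappa$. Acceleration is possible, but it is only logarithmic.
- For smaller $\beta$ in the stated range, the optimal gain is of order $\ln\kappa/\sqrt{\beta\mu}$.

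Corollary 12 transfers the result to (EP) under the restriction on the Lipschitz-type constant that is already present in [5, 8].

The logarithm comes from an interaction between the two convexity assumptions. Quasiconvexity lets one average a distant point of low value with a nearby one, and weak convexity controls the cost of then moving the nearby one. Repeating this over many scales gives a Harnack-type inequality (Lemma 3). It limits the total decrease of $h$ that has to be achieved slowly to $O(\mu D^2/\ln^2\kappa)$, where $D$ bounds the initial distance. A construction on a tree of simplices shows that the resulting complexity bound is attained.

Some of our tools are known. Exponentially distributed inertia comes from the continuized methods of Even et al. [3], and was used beyond convexity in [15, 17]. Acceleration through the Moreau envelope was used for constrained quasar-convex problems in [11], and accelerated proximal schemes for weakly convex problems appear in [13]. The staggered maximum in our hard function goes back to Nemirovski and Yudin [12], and randomized lower bounds for proximal oracles were developed in [16]. To the best of our knowledge, Lemma 3, the correction steps that exploit it and the multiscale part of the hard function are new.

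Section 2 contains the definitions and two lemmas. The algorithm is presented and analyzed in Section 3, and the lower bound is proved in Section 4. Section 5 deals with equilibrium problems.

## 2 Preliminaries and Basic Definitions

We write $\mathbb B(x,r)$ for the closed Euclidean ball and $P_C$ for the projection onto a closed convex set $C$. A function $h:K\to\mathbb R$ is *$\gamma$-strongly quasiconvex* if
$$h((1-\theta)x+\theta y)\le\max\{h(x),h(y)\}-\theta(1-\theta)\tfrac\gamma2\|x-y\|^2,$$
and *$\mu$-weakly convex* if
$$h((1-\theta)x+\theta y)\le(1-\theta)h(x)+\theta h(y)+\theta(1-\theta)\tfrac\mu2\|x-y\|^2,$$
in both cases for all $x,y\in K$ and $\theta\in[0,1]$. Let $\mathcal F(K)$ be the class of lower semicontinuous functions with both properties. Each $h\in\mathcal F(K)$ has a unique minimizer $\bar x$ on $K$ [9, Corollary 3]. In particular, the set
$$\operatorname{Prox}_{\beta h}(K,y):=\operatorname*{argmin}_{w\in K}\Big\{h(w)+\frac1{2\beta}\|w-y\|^2\Big\}$$
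is nonempty for every $y\in\mathbb R^n$.

A *method* knows $K,\gamma,\mu,\beta$, a point $x^0\in K$ and a number $D\ge\|x^0-\bar x\|$. A *call* at a center $y\in K$ returns a point $z\in\operatorname{Prox}_{\beta h}(K,y)$, selected by some measurable rule, together with $h(z)$. Computations that do not involve $h$ are free. We define $\mathcal Q(\gamma,\mu,\beta)$ as the least $Q$ such that, for all $n,K,x^0,D$, some randomized method makes at most $Q$ calls and returns $\hat x$ with
$$\mathbb E\|\hat x-\bar x\|^2\le D^2/100$$
for every admissible $h\in\mathcal F(K)$ and every selection rule.

**Lemma 2** *Let $h\in\mathcal F(K)$, $z\in\operatorname{Prox}_{\beta h}(K,y)$, $g:=(y-z)/\beta$ and $w\in K$. Then:*

*(a) $\langle g,z-w\rangle\ge\frac\gamma2\|z-w\|^2$ whenever $h(w)\le h(z)$;*

*(b) $h(w)\ge h(z)+\langle g,w-z\rangle-\frac\mu2\|w-z\|^2$;*

*(c) $\|y-\bar x\|^2\ge\|z-\bar x\|^2+2\beta\langle g,z-\bar x\rangle\ge(1+\beta\gamma)\|z-\bar x\|^2$;*

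*(d) after $\lceil1/(\beta\mu)\rceil$ steps of the PPA from $x^0$, the value of $h$ is at most $h(\bar x)+\mu D^2$.*

**Proof.** The optimality of $z$ gives, for $\theta\in\,]0,1]$,
$$\theta\langle g,w-z\rangle\le h(z+\theta(w-z))-h(z)+\frac{\theta^2}{2\beta}\|w-z\|^2.\tag{2.1}$$
Insert either defining inequality, divide by $\theta$ and let $\theta\to0$. This proves (a) and (b). Expanding $\|y-\bar x\|^2$ and using (a) gives (c). Summing (b) with $w=\bar x$ over $j$ steps and using (c), the average of the gaps $h(z)-h(\bar x)$ is at most $D^2/(2\beta j)+\mu D^2/2$. The values are nonincreasing, so (d) follows. ∎

The next lemma is the key to the upper bound. It produces a point well below the level of $y$ as a convex combination in which $y$ carries almost all the weight.

**Lemma 3** *Let $\theta,\nu\in\,]0,1[$ and let $J\ge1$ be an integer. There are $c_1,\dots,c_J\ge0$, depending only on $\theta,\nu,J$, with*
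$$\textstyle\sum_r c_r\le\min\{1,\ \theta+(1-\nu)^J\}$$
*and with the following property. Let $h\in\mathcal F(K)$, $\Delta_0>0$ and $\Delta_r:=\Delta_0(2/\theta)^r$. If $y,w_1,\dots,w_J\in K$ satisfy*
$$h(w_r)\le h(y)-\Delta_r,\qquad\mu\nu^2\|w_r-y\|^2\le\Delta_r\qquad(1\le r\le J),$$
*then $X:=y+\sum_rc_r(w_r-y)$ satisfies $h(X)\le h(y)-\Delta_0$.*

**Proof.** Put $X_J:=w_J$ and
$$X_{r-1}:=(1-\nu)X_r+\nu\big((1-\theta)y+\theta w_r\big).$$
Suppose that $h(X_r)\le h(y)-\Delta_r$. By quasiconvexity, $A:=(1-\nu)X_r+\nu y$ and $B:=(1-\nu)X_r+\nu w_r$ satisfy $h(A)\le h(y)$ and $h(B)\le h(y)-\Delta_r$. Since $X_{r-1}=(1-\theta)A+\theta B$ and $\|A-B\|=\nu\|w_r-y\|$, weak convexity yields
$$h(X_{r-1})\le h(y)-\theta\Delta_r+\tfrac\theta2\Delta_r=h(y)-\Delta_{r-1}.$$
Take $X:=X_0$. The total weight $W_r$ of the points $w_1,\dots,w_J$ in $X_r$ satisfies $W_J=1$ and $W_{r-1}=(1-\nu)W_r+\nu\theta$. Hence $W_0=\theta+(1-\theta)(1-\nu)^J$. ∎

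## 3 Inertial Proximal Point Type Algorithm

If $\beta\mu\ge\ln^2\kappa$, the upper bound in Theorem 1 follows from Lemma 2(c). We therefore assume $1/\kappa\le\beta\mu\le\ln^2\kappa$, with $\kappa$ sufficiently large. After rescaling the space and the values of $h$, we may also assume
$$\mu=1,\qquad\gamma=1/\kappa,\qquad d:=4D=\kappa^{1/40}.$$
Put
$$\lambda:=\ln^2\kappa,\qquad\tau:=\sqrt{\beta/\lambda},\qquad C_0:=K\cap\mathbb B(x^0,D),\qquad\mathcal B:=K\cap\mathbb B(\bar x,2D).$$
The set $\mathcal B$ is convex, contains $C_0$ and has diameter at most $d$. By Lemma 2(c), calls at points of $\mathcal B$ return points of $\mathcal B$. All points generated below therefore lie in $\mathcal B$.

### 3.1 The Method

We first describe a subroutine that approximately projects a point $y$ onto a sublevel set, given a point $x$ of low value.

**Procedure $\Pi(y;x)$.** Put $\Lambda:=d^4$. Compute $z\in\operatorname{Prox}_{\beta h}\big(K,\,x+\frac\beta\Lambda(y-x)\big)$. If $\|z-x\|\le\beta/(8\Lambda d)$, return $z$. Otherwise replace $x$ by $z$ and repeat.

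**Lemma 4** *Let $x,y\in\mathcal B$ with $h(x)\le h(\bar x)+d^2$. Then $p:=\Pi(y;x)$ is obtained in $O(1+d^{12}/\beta)$ calls, and for every $w\in\mathcal B$:*

*(a) $h(p)\le h(x)+1/(2d^2)$;*

*(b) $\langle y-p,w-p\rangle\le1/8$ whenever $h(w)\le h(p)$;*

*(c) $h(w)\ge h(p)-\frac14-\frac12\|w-p\|^2$.*

**Proof.** Let $\Phi:=h+\|\cdot-y\|^2/(2\Lambda)$. In each iteration $z$ minimizes $\Phi+\frac12(\frac1\beta-\frac1\Lambda)\|\cdot-x\|^2$ over $K$. As $\Lambda\ge2\beta$, we get
$$\Phi(z)+\|z-x\|^2/(4\beta)\le\Phi(x).$$
This proves (a). It also shows that every iteration but the last decreases $\Phi$ by at least $\beta/(256d^{10})$, which bounds the number of calls.

In the last iteration, the vector $g$ of Lemma 2 satisfies $\Lambda g=y-p+(\Lambda/\beta-1)(x-p)$. Hence $\|\Lambda g-(y-p)\|\le1/(8d)$, and (b) follows from Lemma 2(a). Moreover $\|g\|d\le2d^2/\Lambda\le1/4$, so (c) follows from Lemma 2(b). ∎

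Next we fix a hierarchy of scales. Given an integer $L\ge1$, put $T_0:=1$, $T_1:=2$ and, for $0\le\ell<L$,
$$\theta_\ell:=2^{\ell-L-7},\qquad\nu_\ell:=2^{-\ell-2},\qquad J_\ell:=2^{\ell+2}(L-\ell+7),\qquad T_{\ell+2}:=8\cdot4^{\ell+1}T_{\ell+1}\,(2/\theta_\ell)^{J_\ell}.$$
Then $(1-\nu_\ell)^{J_\ell}\le\theta_\ell$, and
$$\log_2T_{L+1}=1+\sum_{\ell<L}\big[2\ell+5+2^{\ell+2}(L-\ell+7)(L-\ell+8)\big]\le C_1 2^L$$
for an absolute constant $C_1$. We take the largest $L$ with $C_12^L\le\log_2d$. Thus
$$T_{L+1}\le d\qquad\text{and}\qquad2^L\ge\frac{\log_2d}{2C_1}.\tag{3.1}$$
The *class* of an integer $s\ge1$ is the largest $\ell\le L$ with $T_\ell\le s$. For $s$ of class $\ell$ we put $q(s):=4^\ell/2$.

---

**Algorithm 1** Inertial PPA with sweeps

**Step 0.** (Initialization). Choose an integer $N\ge1$. Let $z$ be the result of $\lceil1/\beta\rceil$ steps of the PPA from $x^0$. Set $a_0:=\Pi(z;z)$, $I:=\{0\}$, $j:=0$ and $u:=x^0$. Let $x$ be a point of least value among $z$ and $a_0$, and set $t:=h(x)-1$.

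**Step 1.** Draw an independent exponential random variable $\xi$ with mean $\tau$, and compute
$$y:=u+e^{-\xi}(x-u)\quad\text{[inertial step]},\qquad z\in\operatorname{Prox}_{\beta h}(K,y)\quad\text{[proximal step]}.$$
If $h(z)<t$, go to Step 3.

**Step 2.** Record $z$, and update
$$x\leftarrow z,\qquad u\leftarrow P_{C_0}\big(u-(y-z)/\tau\big).$$
If $N$ points have been recorded, STOP and return their average $\hat x$. Otherwise go to Step 1.

**Step 3.** (Sweep). Set $j\leftarrow j+1$ and $u\leftarrow\Pi(u;z)$. Compute $p_{i,j}:=\Pi(a_i;z)$ for all $i\in I$. Let $i^*$ be the smallest $i\in I$ such that
$$\|p_{i,j}-a_i\|^2\ge(j-i)\,q(j-i).\tag{3.2}$$
Set $a_j:=p_{i^*,j}$ and $I\leftarrow\{i\in I:i\le i^*\}\cup\{j\}$. Let $x$ be a point of least value among $z$ and the points $p_{i,j}$. Set $t\leftarrow h(x)-1$ and go to Step 1.

---

By Lemma 2(d), the hypothesis of Lemma 4 holds at every use of $\Pi$. We call $a_0$ the *point of sweep $0$*, and the $p_{i,j}$ the *points of sweep $j$*.

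**Lemma 5** *If $p$ is a point of sweep $j$ and $p'$ is a point of sweep $j'>j$, then*
$$\|p-p'\|^2\ge h(p)-h(p')\ge(j'-j)/2.$$
*In particular, $i=j-1$ always satisfies (3.2), so Step 3 is well defined.*

**Proof.** Let $b_j$ be the value $h(x)$ at the end of sweep $j$. Then $b_j\le h(p)$ and $b_{j+1}\le b_j-1$. By Lemma 4(a),
$$h(p')\le b_{j'-1}-\tfrac12\le h(p)-(j'-j)+\tfrac12.$$
This gives the second inequality. The first follows from Lemma 4(c), because $h(p)-h(p')\ge1/2$. Finally, $q(1)=1/2$. ∎

### 3.2 The Number of Sweeps

**Proposition 6** *For every realization of the random variables, the number of sweeps is at most*
$$\bar n:=\max\{d,\ 16d^2/4^L\}=O(d^2/\ln^2\kappa).$$

**Proof.** Suppose that sweep $n$ is performed. By (3.1), we may assume $n\ge T_{L+1}$. Consider the set $I$ after that sweep. It contains $0$ and $n$. An *edge* is a pair $e=(i,j)$ of consecutive elements of $I$. Its *length* is $|e|:=j-i$, its class is that of $|e|$, and we write $v_e:=a_j-a_i$.

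By construction, $a_j=p_{i,j}$ and
$$\|v_e\|^2\ge|e|\,q(|e|).\tag{3.3}$$
Since $j$ was never removed from $I$, the index $i$ failed the test (3.2) in all later sweeps:
$$\|p_{i,j'}-a_i\|^2<(j'-i)\,q(j'-i),\qquad j<j'\le n.\tag{3.4}$$

Put $\Gamma_e(w):=\langle v_e,w-a_i\rangle$. Let $w\in\mathcal B$ satisfy $h(w)\le h(a_j)$. Lemma 4(b) gives $\Gamma_e(w)\ge\|v_e\|^2-1/8$, and $\|v_e\|^2\ge1/2$. Consequently,
$$\Gamma_e(w)\ge\tfrac34\|v_e\|^2,\qquad\|a_i-w\|^2-\|a_j-w\|^2=2\Gamma_e(w)-\|v_e\|^2\ge\tfrac23\Gamma_e(w).\tag{3.5}$$
Taking $w=\bar x$ and summing over all edges, we obtain
$$\textstyle\sum_e\|v_e\|^2\le2d^2.\tag{3.6}$$

Fix $\ell<L$, and let $E_\ell$ be the set of edges $(i,j)$ of class $\ell$ with $i<n/2$. We claim that
$$\textstyle\sum_{e\in E_\ell}|e|\le32\,\theta_\ell\,n.\tag{3.7}$$
Put
$$\Delta_0:=4^{\ell+1}T_{\ell+1},\qquad\Delta_r:=\Delta_0(2/\theta_\ell)^r,\qquad s_r:=2\Delta_r\qquad(1\le r\le J_\ell).$$
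The $s_r$ are integers with $T_{\ell+1}\le s_r\le T_{\ell+2}/4\le n/4$. In particular, $2s_r$ has class $\ell+1$.

(i) *The decrease along an edge.* Let $e=(i,j)\in E_\ell$ and $w:=p_{i,\,i+T_{\ell+1}}$. This point belongs to a sweep later than $j$. Lemma 5, (3.5) and (3.4) give
$$h(a_i)-h(a_j)\le\|v_e\|^2\le\tfrac{16}9\|w-a_i\|^2\le\Delta_0.\tag{3.8}$$

(ii) *Comparison points.* Fix $r$, and split the integers in $[0,n/2[$ into at most $n/s_r$ blocks of at most $s_r$ consecutive integers. Consider a block in which some edge of $E_\ell$ starts. Let $i_0$ be the first such starting index, and put $w:=p_{i_0,\,i_0+2s_r}$. Set $w_r(e):=w$ for every $e\in E_\ell$ that starts in this block.

By (3.4), $\|a_{i_0}-w\|^2\le4^{\ell+1}s_r$. Every edge of $E_\ell$ starting in the block ends before $i_0+2s_r$. By Lemma 5, we can therefore apply (3.5), with this $w$, to all edges from $i_0$ up to the end of the last of them. For $e=(i,j)\in E_\ell$ starting in the block, it follows that
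$$\|a_i-w_r(e)\|^2\le4^{\ell+1}s_r\le\Delta_r/\nu_\ell^2,\qquad h(w_r(e))\le h(a_i)-s_r/2=h(a_i)-\Delta_r.\tag{3.9}$$
Telescoping (3.5) also shows that the sum of $\Gamma_e(w)$ over these edges is at most $\frac32 4^{\ell+1}s_r$. Adding over the blocks,
$$\textstyle\sum_{e\in E_\ell}\Gamma_e(w_r(e))\le6\cdot4^\ell n.\tag{3.10}$$

(iii) *Application of Lemma 3.* By (3.9), Lemma 3 applies with the parameters $\theta_\ell,\nu_\ell,J_\ell$, with $y=a_i$ and with the points $w_r(e)$. Its weights do not depend on $e$, and $\sum_rc_r\le2\theta_\ell$. The resulting point $X\in\mathcal B$ satisfies $h(X)\le h(a_i)-\Delta_0\le h(a_j)$ by (3.8). Hence (3.5) gives
$$\tfrac34\|v_e\|^2\le\Gamma_e(X)=\textstyle\sum_rc_r\Gamma_e(w_r(e)).$$
Summing over $E_\ell$ and using (3.10), we get $\sum_{e\in E_\ell}\|v_e\|^2\le16\cdot4^\ell\theta_\ell n$. Together with (3.3), this proves (3.7).

The edges that start before $n/2$ have total length at least $n/2$. Since $\sum_{\ell<L}\theta_\ell\le2^{-7}$, those of class less than $L$ contribute at most $n/4$. So the edges of class $L$ have total length at least $n/4$. By (3.3) and (3.6),
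$$\frac n4\cdot\frac{4^L}2\le2d^2,$$
that is, $n\le16d^2/4^L$. The estimate of $\bar n$ follows from (3.1). ∎

### 3.3 Convergence Analysis

**Theorem 7** *Let $\kappa\ge\kappa_0$, $\gamma/\mu^2\le\beta\le1/\gamma$ and $\varepsilon\in\,]0,1[$. There is a randomized method that makes $O(N_*/\varepsilon^2)$ calls and returns $\hat x\in K$ with $\mathbb E\|\hat x-\bar x\|^2\le\varepsilon^2D^2$ for every admissible $h\in\mathcal F(K)$. It is the PPA if $\beta\mu\ge\ln^2\kappa$, and Algorithm 1 otherwise.*

**Proof.** The first case follows from Lemma 2(c). In the second, we use the normalization of this section. At the beginning of Step 1, define
$$V:=h(x)-t+\frac1{2\lambda}\|u-\bar x\|^2+3(\bar n-j).$$
We always have $h(x)\ge t$, so $V\ge0$ by Proposition 6. The initial value $V_0$ is $O(d^2/\ln^2\kappa)$.

Condition on the current state. Put $h_t:=\max\{h,t\}$, $y(\xi):=u+e^{-\xi}(x-u)$ and
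$$\phi(\xi):=\min_{w\in K}\Big\{h_t(w)+\frac1{2\beta}\|w-y(\xi)\|^2\Big\}.$$
Then $\phi(0)\le h(x)$. Let $w$ be any minimizer in the definition of $\phi(\xi)$, write $y=y(\xi)$, and put $\tilde g:=(y-w)/\beta$. Inequality (2.1) holds for the quasiconvex function $h_t$ at $w$. It gives $\langle\tilde g,\bar x-w\rangle\le0$, and hence $w\in\mathcal B$.

It follows that $\phi$ is bounded and Lipschitz-continuous. At each point of differentiability we have $\phi'(\xi)=\langle\tilde g,u-y\rangle$, because the function of $\xi$ obtained by fixing $w$ touches $\phi$ from above. Integration by parts against the exponential density yields
$$\mathbb E\,Z=0,\qquad\text{where } Z:=\phi(\xi)-\phi(0)-\tau\phi'(\xi).\tag{3.11}$$
Let $V^+$ be the next value of $V$. We consider two cases.

(i) *Step 2 is performed.* Since $h(z)\ge t$, we may take $w=z$. With $g=(y-z)/\beta$, this gives $\phi(\xi)=h(z)+\frac\beta2\|g\|^2$. The new value of $u$ is $P_{C_0}(u-\lambda\tau g)$, and $\lambda\tau^2=\beta$. Using $\bar x\in C_0$ and Lemma 2(a),
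$$V^+-V\le h(z)-h(x)+\tfrac\beta2\|g\|^2-\tau\langle g,u-y\rangle-\tau\langle g,y-\bar x\rangle\le Z-\tfrac{\tau\gamma}2\|z-\bar x\|^2.$$

(ii) *Step 3 is performed.* Let $p:=\Pi(u;z)$. Lemma 4(b) gives $\|p-\bar x\|^2\le\|u-\bar x\|^2-\|u-p\|^2+1/4$. After the sweep, $h(x)-t=1$. Therefore
$$V^+-V\le t-h(x)-\frac1{2\lambda}\|u-p\|^2-1.\tag{3.12}$$
By Lemma 4(a), $h_t(p)\le t+1/(2d^2)$. Hence $h_t\le h_t(w)+1/(2d^2)$ on the segment $[w,p]$. Inequality (2.1) for $h_t$, with $\theta=\sqrt\beta/d^2\le1$, now gives $\langle\tilde g,p-w\rangle\le1/\sqrt\beta$. Since $\langle\tilde g,w-y\rangle\le0$ and $\tau\le\sqrt\beta$,
$$\tau\phi'(\xi)\le\tau\langle\tilde g,u-p\rangle+1\le\tfrac\beta2\|\tilde g\|^2+\frac1{2\lambda}\|u-p\|^2+1.$$
Moreover, $\phi(\xi)\ge t+\frac\beta2\|\tilde g\|^2$. Thus $Z$ is at least the right-hand side of (3.12), and $V^+-V\le Z$.

Step 1 is executed at most $N+\bar n$ times. Summing these inequalities and using (3.11), the recorded points $z_1,\dots,z_N$ satisfy
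$$\mathbb E\|\hat x-\bar x\|^2\le\frac1N\sum_{i=1}^N\mathbb E\|z_i-\bar x\|^2\le\frac{2V_0}{\tau\gamma N}.\tag{3.13}$$
This is at most $\varepsilon^2D^2$ for some
$$N=O\Big(\frac{\kappa}{\varepsilon^2\sqrt\beta\,\ln\kappa}\Big)=O(N_*/\varepsilon^2).$$

It remains to count the other calls. The procedure $\Pi$ is used $O(\bar n^2)=O(d^4)$ times. By Lemma 4, Step 0 and the sweeps, including the calls that trigger them, require
$$O\big(d^{16}(1+1/\beta)\big)=O\big(\kappa^{2/5}(1+1/\beta)\big)$$
calls. This is $O(N_*)$ because $1/\kappa\le\beta\le\ln^2\kappa$. ∎

**Remark 8** (i) Inertia alone already gives an explicit guarantee. In the original units, start from the point of Lemma 2(d) and $u=x^0$, and use only Steps 1 and 2, with $t=-\infty$ and $\tau=\sqrt{\beta\mu}$. Case (i) of the proof applies with $V=h(x)-h(\bar x)+\frac\mu2\|u-\bar x\|^2$, and gives
$$\mathbb E\|\hat x-\bar x\|^2\le\frac{3\sqrt{\mu/\beta}}{\gamma N}\,D^2.$$
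The sweeps supply the additional factor $\ln\kappa$. The constants in Proposition 6 are very large, so this additional gain is asymptotic.

(ii) Restarting gives linear convergence with high probability. Run the method $O(\ln(1/\delta))$ times with $\varepsilon=1/20$, and select an output lying within $D/3$ of more than half of the outputs. By the Markov and Chernoff inequalities, with probability at least $1-\delta$ such an output exists and lies within $D/2$ of $\bar x$.

## 4 A Matching Lower Bound

The lower bound holds for a more generous oracle than the one used above.

**Theorem 9** *Let $\kappa\ge\kappa_0$, $0<\beta\le1/\gamma$, $D>0$ and $R\ge1$. There are a polytope $K\subseteq\mathbb B(0,D)$ containing $x^0=0$, a selection rule and finitely many continuous functions in $\mathcal F(K)$ with the following property. Every randomized method making fewer than $cN_*$ calls has $\mathbb E\|\hat x-\bar x\|^2>D^2/100$ on one of these functions, where $c>0$ is an absolute constant. This remains true if each call may use any parameter in $]0,\beta]$ and any center in $\mathbb B(0,RD)$, or may ask for the value at a point of $K$.*

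### 4.1 The Hard Functions

Fix integers $m>20$, $b\ge1$ and $M\ge2$, and put $N:=mb$ and $k:=20\ln m$. We index the coordinates by the nonempty words of length at most $N$ over an alphabet with $M$ letters. For a word $w$, let $X_w$ be the sum of the unit vectors indexed by the nonempty prefixes of $w$, with $X_\emptyset=0$. Define
$$K:=\operatorname{conv}\{X_w:\ |w|\le N\}\subseteq\mathbb B(0,\sqrt N).$$

Fix a word $\omega$ of length $N$. For $j\le N$, let $p_j(x)$ be the coordinate of $x$ indexed by the first $j$ letters of $\omega$, and put $p_j:=0$ for $j>N$. On $K$ we have
$$1\ge p_1\ge p_2\ge\dots\ge0.$$
For $i\ge1$, let $\bar p_i$ be the average of the $p_j$ with $b(i-1)<j\le bi$. The function
$$\alpha(s):=\frac1k\ln\big(1+e^{k(3/4-s)}\big)$$
is smooth, positive, convex and decreasing. It satisfies
$$|\alpha'|\le k\alpha,\qquad\alpha(0)\le1,\qquad\alpha(1/2)\ge1/4,\qquad\alpha(1)\le m^{-5}.$$
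Put
$$G(x,t):=\sum_{i\ge1}\alpha(\bar p_i(x))\,(t-i)_+^3+\frac{\|x\|^2}{2N}-1.$$
For $x$ near $K$, the equation $G(x,t)=0$ has a unique solution $t(x)>1$. By the implicit function theorem, $t(\cdot)$ is of class $C^2$. Finally, define
$$t_j(x):=\frac jb+12p_j(x)-\frac{\|x\|^2}N,$$
$$H(x):=\min\Big\{t(x),\ \min_{j\le N+1:\ p_j(x)\le1/2}t_j(x)\Big\},\qquad h_\omega:=-H.$$

We shall repeatedly use the implication
$$x\in K,\quad p_j(x)\le\tfrac12\quad\Longrightarrow\quad t(x)\le j/b+4.\tag{4.1}$$
Indeed, $i=\lceil j/b\rceil+1$ then has $\bar p_i\le1/2$, so $G(x,t(x))=0$ forces $(t(x)-i)_+^3\le4$.

**Proposition 10** *On $K$, the function $h_\omega$ is continuous, weakly convex with modulus $600\ln^2m/b$, and strongly quasiconvex with modulus $1/(6N)$. Its minimizer satisfies $p_j(\bar x)>1/2$ for all $j\le3N/4$.*

**Proof.** For $x\in K$, write $\alpha_i:=\alpha(\bar p_i(x))$ and $u_i:=(t(x)-i)_+$. At $(x,t(x))$ we have $G_t=3\sum_i\alpha_iu_i^2$. The sequence $(\alpha_i)$ is nondecreasing, so
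$$G_t\ge3\alpha_i\sum_{l\ge0}(u_i-l)_+^2\ge\alpha_iu_i^3\qquad\text{for every }i.\tag{4.2}$$
Also $G_t\le6$, because $\sum_i\alpha_iu_i^3\le1$, $\alpha_i\le1$, and at most one $u_i$ lies in $]0,1[$.

*Weak convexity.* Differentiate $G(x,t(x))=0$ twice along a segment in $K$ with direction $v$, and denote derivatives by dots. Put $\alpha_i':=\alpha'(\bar p_i)$. Since $G$ is convex in $x$,
$$-G_t\,\ddot t\ \ge\ 6\sum_i\big(\alpha_i'\,\dot{\bar p}_i\,u_i^2\,\dot t+\alpha_iu_i\,\dot t^{\,2}\big)\ \ge\ -\frac32\sum_i\frac{(\alpha_i')^2}{\alpha_i}\,u_i^3\,\dot{\bar p}_i^{\,2}.$$
Now use $|\alpha'|\le k\alpha$, (4.2) and $\sum_i\dot{\bar p}_i^{\,2}\le\|v\|^2/b$. We get $-\ddot t\ge-\frac32k^2\|v\|^2/b$, so $-t$ is weakly convex with the stated modulus.

If $5/12<p_j(x)\le1/2$, then $t_j(x)>j/b+4\ge t(x)$ by (4.1). Hence the threshold $1/2$ in the definition of $H$ may be replaced by any number in $[5/12,1/2]$. Near a given point, choose a threshold different from all the values $p_j$ at that point. Then $h_\omega$ is locally the maximum of $-t$ and a fixed finite family of convex functions $-t_j$. This proves continuity and weak convexity.

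*Strong quasiconvexity.* Let $x,x'\in K$ and $\theta\in[0,1]$, and put
$$z:=(1-\theta)x+\theta x',\qquad s:=\min\{H(x),H(x')\},\qquad\delta:=\theta(1-\theta)\|x-x'\|^2/N.$$
We have $G(x,s)\le0$ and $G(x',s)\le0$, and therefore $G(z,s)\le-\delta/2$. The derivative $G_t(z,\cdot)$ is nondecreasing and is at most $6$ at $t(z)$. Thus $t(z)\ge s+\delta/12$.

Let $j$ satisfy $p_j(z)\le1/2$. Then $j/b\ge s-4$ by (4.1). We claim that $t_j(x)\ge s$. If $p_j(x)\le1/2$, this holds by the definition of $H$. Otherwise $t_j(x)>j/b+5\ge s$. The same argument applies to $x'$, so $t_j(z)\ge s+\delta$. Altogether $H(z)\ge s+\delta/12$, which is the required inequality.

*The minimizer.* We have $G(X_\omega,m)\le m^4m^{-5}-1/2\le0$ and $t_{N+1}(X_\omega)\ge m-1$. Hence $t(\bar x)\ge H(\bar x)\ge H(X_\omega)\ge m-1$. If $p_j(\bar x)\le1/2$, then (4.1) gives $j/b\ge m-5>3m/4$. ∎

### 4.2 The Information Revealed by One Call

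For $0\le J<N$, let $S_J$ be the set of words that begin with the first $J+1$ letters of $\omega$. Write $y_{S_J}$ for the restriction of a vector $y$ to these coordinates, and put $\epsilon:=1/(48b)$.

**Lemma 11** *Let $0<\beta'\le1/(600b)$ and $\|y_{S_J}\|\le\epsilon$. Then the set $\operatorname{Prox}_{\beta'h_\omega}(K,y)$ and the values of $h_\omega$ on it depend only on the first $J+1$ letters of $\omega$. If $y\in K$, the same is true of $h_\omega(y)$.*

**Proof.** Let $Y:=\{x\in K:p_{J+1}(x)\le1/(12b)\}$. On $Y$ we have $t_{J+1}\le t_j$ for all $j\ge J+2$, and $t_{J+1}\le(J+2)/b$. Moreover, $\min\{t(x),(J+2)/b\}$ is determined by the values $G(x,s)$ with $s\le(J+2)/b$, and these involve only $p_1,\dots,p_{J+1}$. Thus $Y$ and the restriction of $h_\omega$ to $Y$ depend only on the first $J+1$ letters. This proves the last assertion. It remains to show that all proximal points lie in $Y$.

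Let $z\in K\setminus Y$, and obtain $\tilde z$ from $z$ by setting the coordinates in $S_J$ to zero. This linear operation maps each $X_w$ to another point of that form, so $\tilde z\in K$. Put $r:=\|z-\tilde z\|$. Then $r\ge p_{J+1}(z)>4\epsilon$, and
$$\|z-y\|^2-\|\tilde z-y\|^2\ge r^2-2r\epsilon\ge r^2/2.\tag{4.3}$$

The coordinates $p_1,\dots,p_J$ are unchanged and $\|\tilde z\|\le\|z\|$. Hence $t(\tilde z)\ge\min\{t(z),(J+1)/b\}$, and $t_j(\tilde z)\ge t_j(z)$ for $j\le J$. Therefore
$$H(\tilde z)\ge\min\Big\{H(z),\ \frac{J+1}b-\frac{\|z\|^2}N\Big\}.$$

If $p_{J+1}(z)\le1/2$, then $H(z)\le t_{J+1}(z)$. Since $r>1/(12b)$,
$$H(z)-H(\tilde z)\le12p_{J+1}(z)\le144br^2.$$
Otherwise, let $j$ be the first index with $p_j(z)\le1/2$. Then $1\le j-J-1\le4r^2$ and $H(z)\le t_j(z)$, so
$$H(z)-H(\tilde z)\le4r^2/b+6\le28r^2.$$
In both cases $h_\omega(\tilde z)-h_\omega(z)\le144br^2<r^2/(4\beta')$. By (4.3), $z$ is not a proximal point. ∎

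**Proof of Theorem 9.** Put
$$m:=\Big\lfloor\frac1{3600}\min\Big\{\frac\kappa{\ln^2\kappa},\frac1{\beta\gamma}\Big\}\Big\rfloor.$$
If $m\le20$ and $\kappa_0$ is large, then $N_*$ is bounded by an absolute constant. It then suffices to note that at least one call is needed, as the functions $\frac\gamma2(x\pm D)^2$ on $[-D,D]$ show.

Assume $m>20$, and put $b:=\lfloor(3600m\beta\gamma)^{-1/2}\rfloor\ge1$. Then $N=mb$ is at least an absolute positive multiple of $N_*$. By Proposition 10, $6N\gamma\,h_\omega$ is $\gamma$-strongly quasiconvex and weakly convex with modulus $3600\gamma m\ln^2m\le\mu$. Its proximal steps with parameter at most $\beta$ are proximal steps of $h_\omega$ with parameter at most $6N\gamma\beta\le1/(600b)$. The change $h\mapsto s^2h(\cdot/s)$ preserves the moduli and the proximal parameter, so we may assume $D=\sqrt N$.

Let the oracle select the lexicographically smallest proximal point. Choose $M\ge10R^2N^2/\epsilon^2$, and draw $\omega$ uniformly at random. Consider a method making $Q:=\lfloor N/2\rfloor$ calls. We may assume that its output lies in $K$, since projecting it does not increase the error.

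Fix the random seed of the method. Define an auxiliary run in which call number $J+1$ is answered using the word that agrees with $\omega$ in its first $J+1$ letters and is completed in a fixed way. Let $y^0,\dots,y^{Q-1}$ be the queried points in this run, and let $y^Q$ be its output.

The point $y^J$ depends only on the first $J$ letters of $\omega$. Given these letters, the $M$ possible sets $S_J$ are disjoint and equally likely. Consequently,
$$\mathbb P\big(\|y^J_{S_J}\|>\epsilon\big)\le\frac{R^2N}{M\epsilon^2}\le\frac1{10N}.$$
With probability at least $9/10$, none of these $Q+1$ events occurs. In that case, Lemma 11 and induction show that the true run coincides with the auxiliary one. Moreover, $p_j(\hat x)\le\epsilon$ for all $j>Q$. Proposition 10 then gives
$$\|\hat x-\bar x\|^2\ge\Big(\frac N4-1\Big)\Big(\frac12-\epsilon\Big)^2\ge\frac N{25}.$$
Averaging over the seed, some $\omega$ has $\mathbb E\|\hat x-\bar x\|^2\ge\frac9{250}D^2>D^2/100$. ∎

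Theorem 7 with $\varepsilon=1/10$ and Theorem 9 together prove Theorem 1.

## 5 Application to Equilibrium Problems

We consider bifunctions $f:K\times K\to\mathbb R$ satisfying the following assumptions.

- (A1) $f(x,\cdot)\in\mathcal F(K)$ for every $x\in K$.
- (A2) $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A3) For some $0<\eta\le\gamma/12$ and all $x,y,z\in K$,
$$f(x,z)-f(x,y)-f(y,z)\le\eta\big(\|x-y\|^2+\|y-z\|^2\big).$$
- (A4) Problem (EP) has a solution $\bar x$ with $\|x^0-\bar x\|\le D$.

The inequality $12\eta<\gamma$ is implied by condition (C1) of [5], and the existence of solutions is treated in [8]. A call at $(x,y)\in K\times K$ now returns $z\in\operatorname{Prox}_{\beta f(x,\cdot)}(K,y)$ and $f(x,z)$.

**Corollary 12** *Let $\kappa\ge\kappa_0$ and $\gamma/\mu^2\le\beta\le1/\gamma$. Under (A1)–(A4), the worst-case number of calls that a randomized method needs to achieve $\mathbb E\|\hat x-\bar x\|^2\le D^2/100$ is of order $N_*$.*

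**Proof.** For $h\in\mathcal F(K)$, the bifunction $f(x,y)=h(y)-h(x)$ satisfies (A1)–(A3). Each of its calls can be simulated by two calls of the kind allowed in Theorem 9. This proves the lower bound.

For the upper bound, fix $x\in K$, and let $z$ minimize $f(x,\cdot)$ on $K$. Put $\psi(s):=f(x,z+s(\bar x-z))$. For $0\le s'<s\le1$, strong quasiconvexity on the segment from $z$ to $z+s(\bar x-z)$ gives
$$\psi(s)-\psi(s')\ge\tfrac\gamma2s'(s-s')\|\bar x-z\|^2.$$
Summing over increasingly fine partitions of $[0,1]$, and then using (A3) and $f(z,\bar x)\le0$, we get
$$\tfrac\gamma4\|z-\bar x\|^2\le f(x,\bar x)-f(x,z)\le\tfrac\gamma{12}\big(\|x-z\|^2+\|z-\bar x\|^2\big).$$
Thus $\|z-\bar x\|\le r/\sqrt2$, where $r:=\|x-z\|$. It follows that
$$\langle x-z,x-\bar x\rangle\ge\big(1-\tfrac1{\sqrt2}\big)r^2,\qquad\big(1-\tfrac1{\sqrt2}\big)r\le\|x-\bar x\|\le\big(1+\tfrac1{\sqrt2}\big)r.$$
Expanding the square gives $\|x+\frac14(z-x)-\bar x\|\le0.986\|x-\bar x\|$.

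Suppose now that $\|x-\bar x\|\le D'$, so that $r\le4D'$. By Theorem 7 and Markov's inequality, $O(N_*)$ calls produce $\hat z\in K$ with $\|\hat z-z\|\le D'/100$, except with probability at most $10^{-6}$. On success, $x+\frac14(\hat z-x)$ lies within $0.99D'$ of $\bar x$.

Repeat this $300$ times, reducing $D'$ accordingly and stopping each run at its prescribed number of calls. Project the final point onto $K\cap\mathbb B(x^0,D)$. The error is at most $D/20$ with probability at least $0.999$, and it is always at most $2D$. Its mean square is therefore below $D^2/100$. ∎

## 6 Conclusions

For weakly convex, strongly quasiconvex problems with large $\kappa$ and $\gamma/\mu^2\le\beta\le1/\gamma$, we have determined the randomized, dimension-free number of proximal steps needed to reduce the distance to the solution by a fixed factor. This answers the acceleration question of [5, Remark 30] for this class. Random inertia gives a guaranteed acceleration when $\beta\mu$ is small. Correction steps improve it by a factor of order $\ln\kappa$, and no method gains more than a further constant factor.

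Our hard instances have dimension exponential in the number of calls, so the lower bound does not describe low-dimensional problems. We do not know whether a deterministic method attains the same upper bound, or whether the sweeps can be dispensed with. We have also not proved the upper bound for $\beta<\gamma/\mu^2$, although the lower bound remains valid there.

## References

[1] M. M. Alves, S.-M. Grad, T. Pinta, On the hybrid proximal extragradient and Tseng's modified forward-backward-forward algorithms in set-constrained and composite strongly quasiconvex optimization, arXiv:2612.18525, (2026).

[2] L. M. Després, N. Pischke, A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds, arXiv:2607.19164, (2026).

[3] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, A. Taylor, Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms, *NeurIPS*, (2021).

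[4] S.-M. Grad, F. Lara, R. T. Marcavillaca, Relaxed-inertial proximal point type algorithms for quasiconvex minimization, *J. Global Optim.*, **85**, 615–635, (2023).

[5] S.-M. Grad, F. Lara, R. T. Marcavillaca, Relaxed-inertial proximal point algorithms for nonconvex equilibrium problems with applications, *J. Optim. Theory Appl.*, (2024); hal-04429671.

[6] S.-M. Grad, F. Lara, R. T. Marcavillaca, Strongly quasiconvex functions: what we know (so far), arXiv:2410.23055, (2024).

[7] O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.*, **2**, 649–664, (1992).

[8] A. Iusem, F. Lara, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, *J. Optim. Theory Appl.*, **193**, 443–461, (2022).

[9] F. Lara, On strongly quasiconvex functions: existence results and proximal point algorithms, *J. Optim. Theory Appl.*, **192**, 891–911, (2022).

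[10] F. Lara, R. T. Marcavillaca, P. T. Vuong, Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions, arXiv:2410.03534, (2024).

[11] D. Martínez-Rubio, Smooth quasar-convex optimization with constraints, arXiv:2510.01943, (2025).

[12] A. S. Nemirovski, D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization", Wiley, (1983).

[13] C. Paquette, H. Lin, D. Drusvyatskiy, J. Mairal, Z. Harchaoui, Catalyst for gradient-based nonconvex optimization, *AISTATS*, (2018).

[14] B. T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, *Soviet Math. Dokl.*, **7**, 72–75, (1966).

[15] J.-K. Wang, A. Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, *ICLR*, (2023).

[16] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS*, (2016).

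[17] Q. Zhang, A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, *ICML*, (2024).
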